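# WHAT DOES ITERATION BUY? A CRITICAL DIMENSION FOR LEARNING FROM THE BEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iteratively learning from the best (ILFB) fits a model to a noisy dataset, keeps the samples of lowest loss, refits, and repeats on the same data. We determine what the repetition achieves when the model is the $k$-nearest-neighbor classifier and a fraction $(1-\varepsilon)/2$ of the labels is systematically wrong. A single fit has asymptotic error $\exp(-\Theta(k\varepsilon^2))$. For $k\gtrsim\varepsilon^{-2}\log(2/\varepsilon)$, we prove that after polynomially many rounds in $1/\varepsilon$ the error is $\exp(-\Theta(k\varepsilon^2))$ in dimension one, $\exp(-\Theta(k\varepsilon))$ in dimension two, and $\exp(-\Theta(k))$ in every higher dimension. From dimension three on, iteration therefore removes the noise margin from the error exponent. This holds for every feature density and every measurable ground truth. The gain disappears if discarded samples are never reconsidered.

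## 1 INTRODUCTION

This paper is **motivated** by an experiment of Shen & Sanghavi (2018), who introduced ILFB. On MNIST with 40% systematically wrong labels, their classifier has accuracy 70.3% when fitted to all the data, 78.5% after one round of selection, and 90.0% after five. The later rounds see no new data, and each selection uses a model that has already absorbed the wrong labels. Their theorems concern parametric mixtures with fresh samples in every round, so they do not explain this gain. We ask: *for a fixed flexible learner and a reused dataset, how much can iteration gain, and what limits it?* We answer this for nearest neighbors.

**Main idea** For a label $y$ and a prediction $f$ in $\{\pm1\}$, we have $y\mathbf 1\{y=f\}=(y+f)/2$. A local vote among the samples that the model fits therefore combines a smoothed copy of the model with a smoothed copy of the labels. The first term shrinks an island of wrong predictions by its curvature. The second shrinks it at a speed of order $\varepsilon$.

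Heuristically, a round island with a radius of $r\ge1$ neighborhoods survives only if the data fluctuate by $\varepsilon+1/r$ all along its boundary. This has probability about
$$\exp\big(-k\,r^{d-1}(\varepsilon+1/r)^2\big).$$
The cheapest island costs $k\varepsilon$ for $d=2$ and $k$ for $d\ge3$. On the line there is no curvature, and the cost stays at $k\varepsilon^2$. The proof has to handle islands of every shape, produced by the same data that must then remove them. We do so by following their convex hulls.

One **caveat** is that we compare ILFB with its own base learner, at the same $k$. We make no claim about neural networks or about an optimally tuned $k$.

### OUR RESULTS AND PAPER OUTLINE

Section 3 describes the algorithm. We then prove the following.

**(1) The error exponent (Section 4):** We bound the error from both sides after any number of rounds. After $\varepsilon^{-4}$ rounds the exponents match up to constants, and dimension three is critical.

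**(2) The role of revisiting (Section 5):** If selection can only discard samples, the error is at least $\exp(-O(k\varepsilon^2))$, in every dimension and after any number of rounds.

Section 6 discusses limitations. The proofs are in Appendices A–D.

## 2 RELATED WORK

**Iterative trimming** Bhatia et al. (2015) and Shen & Sanghavi (2018; 2019a; 2019b) prove parameter recovery for selection and refitting in linear, generalized linear and mixture models. They do not treat nonparametric classification.

**Retraining with noisy labels** The closest statistical result is that of Das et al. (2025). For a linear classifier in a Gaussian-type model, they show that one round of retraining on predicted labels can replace the squared noise margin in the exponent by essentially its first power. They study selection by agreement with the given label only experimentally. Javanmard et al. (2025) analyze several rounds of retraining in Gaussian mixture and generalized linear models. Our results concern selection, need no parametric model, and give the order of the limiting exponent in every dimension.

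**Nearest neighbors and editing** The exponent $k\varepsilon^2$ of a single fit follows from the classical asymptotics of Cover & Hart (1967). Cannings et al. (2020) and Bahri et al. (2020) analyze a single vote under label noise. Wilson (1972) proposed deleting misclassified samples, and Tomek (1976) repeated the deletion. Dependence within the edited sample is a known obstacle to analysis (Penrod & Wagner, 1977), and Devijver & Kittler (1980) split the data to address it. We keep this dependence.

**Threshold dynamics** Repeated smoothing and thresholding approximates motion by curvature (Merriman et al., 1992), and it has been used for classification on graphs (Merkurjev et al., 2013). Balancing an island's surface against a random field goes back to Imry & Ma (1975). Our proof borrows two further ideas. Enclosing defects by successive merging comes from Aizenman & Lebowitz (1988); see also Fontes et al. (2002). Bounding total curvature by touching a set from every direction is the classical argument behind the Fenchel and Willmore inequalities; see Chern & Lashof (1957).

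## 3 ILFB WITH A NEAREST-NEIGHBOR LEARNER

The $k$-NN rule on a set of samples predicts the most frequent label among the $k$ nearest of them. Its ties are broken in any fixed way. It returns a label, so we use the 0–1 loss.

---

**Algorithm 1** ILFB with $k$-NN

1. **input:** samples $(X_i,Y_i)_{i\le n}$, fraction $\tau$, number of rounds $T$
2. draw independent uniform marks $U_i\in[0,1]$, and let $f_0$ be the $k$-NN rule on all samples
3. **for** $t=0,\dots,T-1$ **do**
4. &emsp; let $S_t$ be the $\lceil\tau n\rceil$ samples with smallest loss $\mathbf 1\{f_t(X_i)\ne Y_i\}$, preferring smaller marks in ties
5. &emsp; let $f_{t+1}$ be the $k$-NN rule on $S_t$
6. **return** $f_T$

---

**Comments** The marks amount to shuffling the data once. Step 4 ranges over all $n$ samples, so a discarded sample can return. Labels are never changed.

## 4 ILFB FOR CLASSIFICATION WITH SYSTEMATIC LABEL ERROR

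**Statistical setting** The features $X_i$ are i.i.d. with an arbitrary density $g$ on $\mathbb R^d$. The ground truth $f^\star$ is a measurable map into a finite label set. A map $\phi$, with $\phi(a)\ne a$ for all $a$, gives the wrong label for each class. Independently for each sample,
$$Y_i=\begin{cases}f^\star(X_i)&\text{with probability }\tau^\star=(1+\varepsilon)/2,\\ \phi(f^\star(X_i))&\text{otherwise,}\end{cases}\qquad 0<\varepsilon\le0.9 .$$
For an independent test point $X$, let $\overline{\mathrm{err}}_T$ and $\underline{\mathrm{err}}_T$ be the upper and lower limits of $\mathbb P[f_T(X)\neq f^\star(X)]$ as $n\to\infty$, with $k$ and $T$ fixed. Put
$$\beta=\max\{3-d,\,0\}.$$
Throughout, the positive constants $c,C,c_0,\dots$ depend only on $d$ and $\tau$. We assume:

*(C1)* $0<\tau\le0.99\,\tau^\star$;

*(C2)* $k\ge C_0\,\varepsilon^{-2}\log(2/\varepsilon)$, for a sufficiently large $C_0$.

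The first is the condition on $\tau$ used by Shen & Sanghavi (2018). The second says that the error of a single fit is at most a suitable power of $\varepsilon/2$.

**Theorem 1 (upper bound).** *Under (C1) and (C2), for every $T\ge0$,*
$$\overline{\mathrm{err}}_T\le\exp\Big(-c\,k\min\big\{\varepsilon^2(T+1)^{1/2},\ \varepsilon^\beta\big\}\Big).$$

**Theorem 2 (lower bound).** *Under (C1) and (C2), for every $T\ge0$,*
$$\underline{\mathrm{err}}_T\ge\exp\Big(-C\,k\min\big\{\varepsilon^2(T+1)^{d/2},\ \varepsilon^\beta\big\}\Big).$$

Together they determine $-\log(\text{error})$ up to constants:

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| single fit, or $O(1)$ rounds | $k\varepsilon^2$ | $k\varepsilon^2$ | $k\varepsilon^2$ |
| any $T\ge\varepsilon^{-4}$ | $k\varepsilon^2$ | $k\varepsilon$ | $k$ |

To reach a small error $\xi$, a single fit needs $k$ of order $\varepsilon^{-2}\log(1/\xi)$. For $d\ge3$, ILFB needs only order $\varepsilon^{-2}\log(2/\varepsilon)+\log(1/\xi)$. The costs of noise and of accuracy add instead of multiplying. Theorem 2 also shows that many rounds are necessary: an exponent of order $k$ requires $T+1\gtrsim\varepsilon^{-4/d}$.

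The proofs are in Appendices B and C. They work in a local model, which is set up in Appendix A and justified in Appendix D.

## 5 ILFB WITHOUT REVISITING

**Algorithm** Choose $S_0$ as in Algorithm 1, or let it consist of all samples with zero loss. For $t\ge1$, set $S_t=\{i\in S_{t-1}:f_t(X_i)=Y_i\}$. As in repeated editing, a discarded sample never returns.

**Theorem 3 (no gain without revisiting).** *Under (C1) and (C2), this variant satisfies $\underline{\mathrm{err}}_T\ge\exp(-Ck\varepsilon^2)$ for every $d$ and every $T$.*

The first selection deletes the correct labels inside a wrong island, and the island cannot be removed without them. The proof is in Appendix C.

## 6 DISCUSSION

*(1)* A single fit is misled by a fluctuation of size $\varepsilon$ in one neighborhood. To mislead ILFB permanently, fluctuations must balance the curvature of a closed surface. For $d\ge3$ their total squared size cannot be small, whatever the shape of the surface.

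*(2)* For $d\ge3$, the number of rounds needed lies between the orders $\varepsilon^{-4/d}$ and $\varepsilon^{-4}$. We do not close this gap. We also do not treat $k\ll\varepsilon^{-2}$, where the first fit is barely better than chance.

*(3)* The experiments of Shen & Sanghavi (2018) rank samples by cross-entropy within each class. Our theorems cover their generic algorithm with the 0–1 loss. Whether ranking by confidence gives the same exponents remains open.

## A THE LOCAL MODEL

Balls $B(x,r)$ are closed, and $\mathrm{vol}$ is Lebesgue measure normalized so that $\mathrm{vol}\,B(0,1)=1$. The *local model* is a Poisson process on $\mathbb R^d$ of intensity $k\cdot\mathrm{vol}$. Each point independently receives a uniform mark in $[0,1]$ and a label $\pm$ with probability $p_\pm=(1\pm\varepsilon)/2$. The correct label is $+$.

A *run* is a sequence of classifiers in which $f_0$ is the $k$-NN rule on all points and $f_{t+1}$ is the $k$-NN rule on
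$$\{i: f_t(X_i)=Y_i,\ U_i\le u_t\}.$$
The cutoffs $u_t\in[\tau/2,1]$ are arbitrary and may depend on the data. If a set has fewer than $k$ points, all of them vote. Write $W_t=\{x:f_t(x)\neq+\}$.

Consider an event determined by the points in a bounded window. We say that it *forces* a conclusion if the conclusion holds for every run, whatever points and labels lie outside the window. Lemmas 5–7 are deterministic and local in this sense.

**Notation** Let $\omega_j$ be the Lebesgue volume of the unit ball of $\mathbb R^j$, and put
$$\Lambda=(4/\tau)^{1/d},\qquad b=\frac{\omega_{d-1}}{\omega_d},\qquad \delta=\frac{\varepsilon}{32b},\qquad R=\frac{\Lambda^2}{\delta}.$$
Thus $\Lambda>1$ and $R\le C/\varepsilon$. A slab of width $a$ occupies at most a fraction $ba$ of any ball of radius at least 1. Tile $\mathbb R^d$ by closed cubes of diameter $1/(280b)\le1$.

A *test set* for a cube $Q$ has the form $B(x,\rho)\cap H\cap H'$ or $B(x,\rho)\setminus(H\cap H')$, where $x\in Q$, $1\le\rho\le\Lambda$, and $H,H'$ are closed halfspaces. Let $N_\pm(A,u)$ count the points of $A$ with label $\pm$ and mark at most $u$. Define
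$$Z_Q=\sup\big|N_\pm(A,u)/k-p_\pm\,u\,\mathrm{vol}(A)\big|,$$
where the supremum is over test sets $A$, cutoffs $u\in[0,1]$ and both labels. Call $Q$ *defective* if $Z_Q\ge\varepsilon/8$. Set $z_Q=\min\{Z_Q,1\}$ for defective cubes and $z_Q=0$ for the others.

**Helpful lemmas**

**Lemma 4.** *For $0\le z\le1$, $\ \mathbb P[Z_Q\ge z]\le Ce^{-ckz^2}$.*

*Proof.* We use the following inequality (see Talagrand, 1994). If $P_N$ is the empirical measure of $N$ i.i.d. points with law $P$, then over any VC class of sets
$$\mathbb P\big[\sqrt N\sup|P_N-P|\ge s\big]\le Ce^{-s^2},$$
where $C$ depends only on the VC dimension. The sets in the definition of $Z_Q$ form a class whose VC dimension is bounded in terms of $d$.

Let $v\ge1$ be the volume of the $\Lambda$-neighborhood of $Q$. It contains $N\sim\mathrm{Poisson}(kv)$ points, which are i.i.d. given $N$. We have
$$Z_Q\le (N/k)\sup|P_N-P|+|N/k-v|.$$
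The last term is at least $z/2$ with probability at most $2e^{-ckz^2}$. Otherwise $N\le2kv$, and $Z_Q\ge z$ requires $\sqrt N\sup|P_N-P|\ge z\sqrt{k/(8v)}$. ∎

**Lemma 5 (one vote).** *Let $x\in Q$.*

*(a) If $x\in W_0$, then $Z_Q\ge\varepsilon/2$.*

*(b) Let $\nu,\nu'$ be unit vectors at angle $\alpha$, let $a,a'\ge0$, and suppose that*
$$W_t\cap B(x,\Lambda)\subset A:=\{y:\nu\cdot(y-x)\le a,\ \nu'\cdot(y-x)\le a'\}.$$
*If $x\in W_{t+1}$, then $Z_Q\ge\varepsilon/2+\alpha/70-2b(a+a')$.*

*Proof.* A $k$-NN rule predicts $+$ at $x$ whenever some ball around $x$ contains more than $k/2$ of its $+$ points and fewer than $k/2$ of its other points. Indeed, either the $k$ nearest points all lie in this ball, or they include every point of it. For (a), use the ball $B(x,1)$ and $u=1$.

For (b), choose $\rho\in[1,\Lambda]$ with $u_t\rho^d=2$. When $a=a'=0$, the wedge $A$ occupies a fraction $1/2-\alpha/(2\pi)$ of $B(x,\rho)$. In general it occupies at most $1/2-\gamma$, where $\gamma=\alpha/(2\pi)-b(a+a')$.

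Every $+$ point of $B(x,\rho)\setminus A$ with mark at most $u_t$ is selected. Every selected $-$ point of $B(x,\rho)$ lies in $A$. So the numbers $n_\pm$ of selected points in the ball satisfy
$$n_+/k\ge(1+\varepsilon)(\tfrac12+\gamma)-Z_Q,\qquad n_-/k\le(1-\varepsilon)(\tfrac12-\gamma)+Z_Q .$$
Hence $x\in W_{t+1}$ requires $Z_Q\ge\varepsilon/2+\min_\pm(1\pm\varepsilon)\gamma$. Since $0.1\le1\pm\varepsilon\le2$ and $20\pi<70$, the claim follows. ∎

Taking $\nu=\nu'$ and $a=a'=\delta$, so that $2b(a+a')=\varepsilon/8$, gives a rule that we use repeatedly.

> **Halfspace rule.** Let $x$ lie in a non-defective cube. Then $x\notin W_0$. If $W_t\cap B(x,\Lambda)\subset\{y:\nu\cdot(y-x)\le\delta\}$ for some unit vector $\nu$, then $x\notin W_{t+1}$.

**Lemma 6 (barriers).**

*(a) If a shell $\{y:r\le|y-w|\le r+2\Lambda\}$ with $r\ge R$ meets no defective cube, then it is disjoint from every $W_t$.*

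*(b) If $B(0,\Lambda\sqrt T)$ meets no defective cube, then $0\notin W_T$.*

*Proof.* Both parts follow by induction on $t$ from the halfspace rule.

(a) Let $x$ lie in the shell, let $s=|x-w|$ and $\nu=(x-w)/s$, and let $y\in W_t\cap B(x,\Lambda)$. If $s\le r+\Lambda$, then $y$ lies in the hole, so $\nu\cdot(y-x)\le0$. Otherwise $y$ lies beyond the outer sphere, so
$$0<|y-w|^2-s^2\le2s\,\nu\cdot(y-x)+\Lambda^2 .$$
This gives $-\nu\cdot(y-x)\le\Lambda^2/(2R)\le\delta$.

(b) We show that $B(0,\Lambda\sqrt{T-t})$ misses $W_t$. Let $|x|^2\le\Lambda^2(T-t-1)$ and $y\in W_t\cap B(x,\Lambda)$. Then $2x\cdot(y-x)=|y|^2-|x|^2-|y-x|^2>0$. So all such $y$ lie in a halfspace through $x$, and there are none if $x=0$. ∎

## B PROOF OF THE UPPER BOUND

Let $\mathcal Q$ be the set of cubes that meet $B(0,\,2R+6\Lambda\varepsilon^{-2})$, so that $|\mathcal Q|\le C\varepsilon^{-2d}$. Put $D=\sum_{Q\in\mathcal Q}z_Q^2$.

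**Lemma 7 (erosion).** *There is $c_0>0$ such that, for $1\le M\le\varepsilon^{\beta-2}$, the event $D<c_0M\varepsilon^2$ forces $0\notin W_T$ whenever $T+1\ge M^2$.*

*Proof.* Take $c_0\le1/64$. The number $J$ of defective cubes in $\mathcal Q$ satisfies
$$J\le64D/\varepsilon^2<64c_0M\le M\le\varepsilon^{-2}.\tag{1}$$
If $J=0$, apply Lemma 6(a) to a shell of inner radius $R$ that contains the origin. This settles $d=1$, where $M=1$.

Assume now that $d\ge2$ and $J\ge1$. For $d=2$ we have $z_Q\le8z_Q^2/\varepsilon$, and for $d\ge3$ we have $z_Q^{d-1}\le z_Q^2$. Since $D<c_0\varepsilon^\beta$, both cases give
$$\sum_{Q\in\mathcal Q}z_Q^{\,d-1}\le8c_0.\tag{2}$$

**Step I – isolating the origin.** Consider the $J+1$ shells of width $2\Lambda$ centered at the origin, with inner radii $R+4\Lambda j$ for $0\le j\le J$. They meet only cubes of $\mathcal Q$, and each cube meets at most one of them. So one of them meets no defective cube, and by Lemma 6(a) it misses every $W_t$. Let $\Omega$ be the ball bounded by its inner sphere. Then
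$$W_t\cap B(x,\Lambda)\subset\Omega\qquad\text{for all }x\in\Omega\text{ and all }t.$$

**Step II – confining the errors.** Cover each defective cube of $\mathcal Q$ by a ball of radius 1. Whenever two balls of radii $r_1,r_2$ are within distance $2\Lambda$, replace them by one ball of radius at most $r_1+r_2+\Lambda$ that contains both. This does not increase $\sum_i(r_i+\Lambda)$. The process therefore ends with balls of radius at most $2\Lambda J$, at mutual distances greater than $2\Lambda$.

We claim that these balls cover $W_t\cap\Omega$ for every $t$. A point $x\in\Omega$ outside them lies in a non-defective cube. Moreover, $B(x,\Lambda)$ meets at most one of the balls, and that ball lies in a halfspace through $x$. The claim follows by induction from Step I and the halfspace rule.

If no ball contains the origin, we are done. Otherwise let $B^*$ be the ball that does, and put $V_t=W_t\cap\Omega\cap B^*$. Then
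$$W_t\cap B(x,\Lambda)\subset V_t\qquad\text{for all }x\in\Omega\cap B^*.\tag{3}$$

**Step III – a cube can hold back only a few directions.** Let $K_t$ be the closed convex hull of $\bigcup_{s\ge t}V_s$, so that $K_{t+1}\subset K_t\subset B^*$. Let $h_t(\nu)=\max_{y\in K_t}\nu\cdot y$. Fix $t$ with $K_{t+1}\ne\emptyset$. Put $\eta=c_1/J$, with $c_1$ to be chosen, and call a unit vector $\nu$ *slow* if $h_t(\nu)-h_{t+1}(\nu)\le\eta$.

Let $F_Q$ be the closure of $Q\cap\bigcup_{s>t}V_s$. Then $K_{t+1}$ is the convex hull of the finitely many compact sets $F_Q$, $Q\in\mathcal Q$. So we can assign to each slow $\nu$ a cube $Q$ and a point $x_\nu\in F_Q$ with $\nu\cdot x_\nu=h_{t+1}(\nu)$.

Suppose that slow directions $\nu,\nu'$ at angle $\alpha$ are assigned to the same cube $Q$, with points $x,x'$. Since $\nu\cdot(x'-x)\le0$,
$$\nu'\cdot(x'-x)\le(\nu'-\nu)\cdot(x'-x)\le\frac{\alpha}{280b}.$$
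It follows that
$$K_t\subset\Big\{y:\ \nu\cdot(y-x)\le\eta,\ \ \nu'\cdot(y-x)\le\eta+\frac{\alpha}{280b}\Big\}.$$
The point $x$ is a limit of points $x_j\in Q\cap V_{s_j}$ with $s_j>t$. By (3), $W_{s_j-1}\cap B(x_j,\Lambda)\subset K_t$. Apply Lemma 5(b) at $x_j$, with both offsets increased by $|x_j-x|$, and let $j\to\infty$. This gives
$$Z_Q\ge\varepsilon/2+\alpha/140-4b\eta .$$
Consequently
$$\alpha\le140\,z_Q+560\,b\eta.\tag{4}$$
Here we used $Z_Q-\varepsilon/2\le z_Q$ when $Z_Q\le1$, and $\alpha\le\pi$ when $Z_Q>1$.

**Step IV – the hull shrinks.** Let $\sigma$ be the uniform probability measure on the unit sphere. By (4), the slow directions assigned to $Q$ lie in a cap of measure at most $C(z_Q^{d-1}+\eta^{d-1})$.

Every cube that receives a direction meets $\partial K_{t+1}$. There are at most $CJ^{d-1}$ such cubes, because the unit neighborhood of the boundary of a convex subset of a ball of radius $r\ge1$ has volume at most $Cr^{d-1}$. By (2),
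$$\sigma(\text{slow directions})\le C\sum_{Q\in\mathcal Q}z_Q^{d-1}+C(J\eta)^{d-1}\le C\big(c_0+c_1^{d-1}\big)\le\tfrac12$$
when $c_0$ and $c_1$ are small. Therefore
$$\int h_{t+1}\,d\sigma\le\int h_t\,d\sigma-\frac{c_1}{2J}.$$
For every nonempty convex subset of $B^*$, this integral lies in $[0,2\Lambda J]$. So $K_T\neq\emptyset$ implies $T\le4\Lambda J^2/c_1$. By (1), we then have
$$T+1\le(1+4\Lambda/c_1)J^2<(1+4\Lambda/c_1)(64c_0)^2M^2\le M^2,$$
provided that $c_0$ is small enough in terms of $c_1$. Hence $T+1\ge M^2$ gives $V_T=\emptyset$, and so $0\notin W_T$. ∎

**Putting things together** Each $z_Q$ takes values in $\{0\}\cup[\varepsilon/8,1]$. Integrating the tail bound of Lemma 4 gives, for a small constant $c_2$,
$$\mathbb E\,e^{c_2kz_Q^2}\le1+Ce^{-ck\varepsilon^2}.$$
The variable $Z_Q$ depends only on points within distance $\Lambda$ of $Q$. So $\mathcal Q$ splits into $m\le C$ families, within each of which the $z_Q$ are independent. Hölder's inequality and (C2) give
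$$\mathbb E\,e^{c_2kD/m}\le\big(1+Ce^{-ck\varepsilon^2}\big)^{|\mathcal Q|}\le2 .$$
Take $M=\min\{\sqrt{T+1},\,\varepsilon^{\beta-2}\}$. By Markov's inequality, the event of Lemma 7 fails with probability at most $2e^{-ckM\varepsilon^2}$. Condition (C2) lets us absorb the factor 2 into the exponent. Theorem 1 now follows from Lemma 8 in Appendix D. ∎

## C PROOFS OF THE LOWER BOUNDS

**Exchanging the labels** Let $A$ be a bounded set whose $(\Lambda+1)$-neighborhood $G$ has volume at most $C\varepsilon^{-2}$. Let $E_A$ be the event that no cube meeting $A$ is defective when $p_+$ and $p_-$ are exchanged in the definition of $Z_Q$. On $E_A$, Lemmas 5 and 6 apply within $A$ with the roles of the two labels exchanged. We claim that
$$\mathbb P[E_A]\ge\exp\big(-Ck\varepsilon^2\,\mathrm{vol}(G)\big).\tag{5}$$

Let $\mathbb P'$ be the law of the process with the label probabilities exchanged inside $G$. Lemma 4, a union bound and (C2) give $\mathbb P'[E_A]\ge1/2$. Also
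$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)=k\,\mathrm{vol}(G)\,\varepsilon\log(p_+/p_-)\le20\,k\varepsilon^2\,\mathrm{vol}(G).$$
By data processing, $\mathrm{KL}(\mathbb P'\|\mathbb P)\ge\mathbb P'[E_A]\log(1/\mathbb P[E_A])-\log2$. Since $k\varepsilon^2\mathrm{vol}(G)\ge1$, this proves (5).

**Proof of Theorem 2.** By Lemma 8, it suffices to find sufficiently likely events that force $f_T(0)=-$. We use three.

*A ball.* Suppose that $\varepsilon^2(T+1)^{d/2}\le\varepsilon^\beta$. Take $A=B(0,\Lambda\sqrt T)$, so that $\mathrm{vol}(G)\le C(T+1)^{d/2}\le C\varepsilon^{-2}$. By Lemma 6(b), $E_A$ forces $f_T(0)=-$. By (5), its probability is at least $\exp(-Ck\varepsilon^2(T+1)^{d/2})$.

*A shell, for $d\le3$.* Let $A$ be a shell of inner radius $R$ and width $2\Lambda$ that contains the origin. Then $\mathrm{vol}(G)\le C\varepsilon^{1-d}\le C\varepsilon^{-2}$. By Lemma 6(a), $E_A$ forces $f_t(0)=-$ for all $t$. Its probability is at least $\exp(-Ck\varepsilon^{3-d})$.

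*A clump, for $d>3$.* Require $B(0,1)$ to contain exactly $k$ points, all lying in $B(0,1/4)$, with label $-$ and mark at most $\tau/2$. This has probability at least $e^{-k}(4^{-d}p_-\tau/2)^k\ge e^{-Ck}$. These points are the $k$ nearest neighbors of every location in $B(0,1/4)$. They are therefore selected in every round, and $f_t(0)=-$ for all $t$. ∎

**Proof of Theorem 3.** Take $A=B(0,3\Lambda)$. By (5), $\mathbb P[E_A]\ge\exp(-Ck\varepsilon^2)$. On $E_A$ we have $f_0=-$ throughout $A$. So no $+$ point of $A$ belongs to $S_0$, or to any later $S_t$.

Let $I$ be the set of $-$ points in $B(0,\Lambda)$ with mark at most $\tau/2$. Then $I\subset S_0$. Since $(\tau/2)\Lambda^d=2$, we have $|I|\ge k(1+\varepsilon-\varepsilon/8)>k/2$.

Suppose that $I\subset S_t$, and let $x\in B(0,\Lambda)$. The ball $B(x,2\Lambda)$ contains $I$ and lies in $A$, so $f_{t+1}(x)=-$. In particular $I\subset S_{t+1}$. By induction, $f_t(0)=-$ for all $t$, and Lemma 8 completes the proof. ∎

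## D FROM THE LOCAL MODEL TO ALGORITHM 1

**Lemma 8.** *Assume (C1) and (C2). Let $E$ be an event of the local model that is determined by a bounded window. If $E$ forces $f_T(0)=+$, then $\overline{\mathrm{err}}_T\le1-\mathbb P[E]$. If $E$ forces $f_T(0)=-$, then $\underline{\mathrm{err}}_T\ge\mathbb P[E]$. The same holds for the variant of Section 5, whose runs use an arbitrary first cutoff $u_0\in[\tau/2,1]$.*

*Proof.* **Step I – the local limit.** For $g$-almost every $x$, we have $g(x)>0$ and $x$ is a Lebesgue point of each function $g\mathbf 1\{f^\star=a\}$. Center the sample at such an $x$ and divide distances by $r_n(x)$, where $n\,g(x)\,\omega_d\,r_n(x)^d=k$. Rename $f^\star(x)$ as $+$ and $\phi(f^\star(x))$ as $-$.

On any fixed window, the intensity of the rescaled marked sample converges in $L^1$ to that of the local model. The binomial number of points in the window converges to the corresponding Poisson law. So the sample in the window converges to the local model in total variation.

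Integrating over the test point by dominated convergence now gives both bounds, provided that Algorithm 1 is a run with probability tending to one. The same proviso covers the variant, since it applies in particular to the first selection.

**Step II – Algorithm 1 is a run.** With probability tending to one, the $\lceil\tau n\rceil$-th smallest mark exceeds $\tau/2$. In that case, whenever at least $\lceil\tau n\rceil$ samples have zero loss, the selection in Algorithm 1 is a step of a run, with $u_t$ equal to the largest selected mark. By induction on $t$, it suffices to find $\lceil\tau n\rceil$ samples that have zero loss in every round of every run.

Fix a shell of inner radius $R$ and width $2\Lambda$ that contains the origin. Let $E_0$ be the event that only the labels $\pm$ occur within distance $\Lambda+1$ of this shell, and that $Z_Q<\varepsilon/16$ for every cube meeting it. In the local model, Lemma 4 and (C2) give $\mathbb P[E_0]>0.99$.

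Call sample $i$ *safe* if its label is correct and the other samples, rescaled around $X_i$, satisfy $E_0$. Adding sample $i$ itself changes each $Z_Q$ by at most $1/k\le\varepsilon/16$. By Lemma 6(a), a safe sample has zero loss in every round of every run.

By the convergence in Step I, a given sample is safe with probability tending to $\tau^\star\mathbb P[E_0]$. The windows around two distinct points are eventually disjoint, and their contents converge jointly to independent copies of the local model. So two given samples are both safe with probability tending to $(\tau^\star\mathbb P[E_0])^2$. By Chebyshev's inequality, the fraction of safe samples converges in probability to
$$\tau^\star\,\mathbb P[E_0]>0.99\,\tau^\star\ge\tau .$$
Hence at least $\lceil\tau n\rceil$ samples are safe with probability tending to one. ∎
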